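\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for Training Multi-Layer Over-Parametrized
Neural Networks in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Song, Zhang and Zhang that the last layer of a deep,
sparsely activated network of width $m$ can be trained at a linear rate, with
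iterations that cost $m^{2-\Omega(1)}$ time. The delicate part of their proof
shows that the network stays close to its infinite-width kernels through all $L$
layers, even though the activation is discontinuous. We give a short proof in
which the discontinuity does the work. If the correlation matrix entering a layer
has smallest eigenvalue at least $\theta$, then every pre-activation contains
private noise of variance $\theta$, and the jump turns this noise into output
variance about $\sqrt\theta$. The gain absorbs the sampling error of the layer, so
no error has to be passed on to the next one. The proof also lowers the required
width. For $L\geq 3$, the condition
$m^{1-\gamma}\geq\wt O(n^4L^4\lambda_L^{-4}\lambda_*^{-4})$ becomes
$m^{1-\gamma}\geq\wt O(n^4\lambda_1^{-2}+L^2)$, where $\lambda_1\geq\lambda_*$ is
the smallest eigenvalue of the kernel of the first layer.
\end{abstract}

\section{Introduction}

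A sufficiently wide neural network can be trained to zero loss from a random
start. Most proofs of this fact rest on the smallest eigenvalue of the Gram matrix
of the Jacobian~\cite{jgh18,dzps19,dllwz19}. For a deep network, this eigenvalue
is usually bounded indirectly: one defines the kernels of an infinitely wide
network and shows that the finite network follows them from the first layer to the
last.

Song, Zhang and Zhang~\cite{szz24} take this route to analyze a Gauss-Newton method
for the last layer of a deep network.\footnote{We always refer to the revised arXiv
version of~\cite{szz24}, in which the threshold of a layer scales with the norm of
its input.} Their hidden activation $x\mapsto x\,\mathbf 1[x>b]$ keeps the network
sparse. It is also discontinuous, so the kernel map of a layer has unbounded slope,
and care is needed to keep the sampling errors from blowing up with the depth. This
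suggests a question.

\begin{center}
{\it Can convergence be proved without following the infinite-width kernels through the network?}
\end{center}

We show that it can. Our proof differs from the one in~\cite{szz24} in three places.
\begin{itemize}
\item Their proof carries an approximation error through the layers, using a Hermite
expansion and a bootstrapped bound on the slope of the kernel map. We show by a
conditional variance computation that one fixed eigenvalue bound reproduces itself
at every layer (Lemmas~\ref{lem:jump} and~\ref{lem:deep}).
\item Their Gaussian estimates include truncated chi-square tails, perturbation of
matrix square roots and a threshold-crossing lemma. We use one moment bound and
Plackett's identity (Section~\ref{sec:tools}).
\item Their training analysis is a double induction that tracks every neuron. We use
one potential function on a Euclidean ball, in the manner of~\cite{zmg19}
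(Lemma~\ref{lem:newton}).
\end{itemize}

\subsection{Our Results}

There are $n$ data points, and the network has width $m$ and depth $L$. We write
$\lambda_\ell$ for the smallest eigenvalue of the infinite-width kernel of layer
$\ell$, and $\lambda_*:=\min_{1\leq\ell\leq L-2}\lambda_\ell$, with $\lambda_*:=1$
when $L=2$. The labels are $y\in\R^n$ and the predictions after $t$ steps are
$f_t\in\R^n$. The theorem that we reprove is the following.

\begin{theorem}[Convergence, Theorem 1.1 of~\cite{szz24}]\label{thm:conv}
Fix $\gamma\in(0,1)$ and let $b=\sqrt{2\gamma\log m}$. Assume that
$\lambda_L,\lambda_*>0$ and
\begin{align}\label{eq:szz}
m^{1-\gamma}\geq C\,n^4L^4\lambda_L^{-4}\lambda_*^{-4}\log^c(mnL),
\end{align}
where $C$ and $c$ are sufficiently large absolute constants. For every $T$, with
probability at least $1-(T+1)e^{-\log^2n}$, the Gauss-Newton method
(Algorithm~\ref{alg}), with exact or with sketched Gram matrices, satisfies
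\begin{align}\label{eq:rate}
\|f_{t+1}-y\|_2\leq\tfrac13\|f_t-y\|_2
\end{align}
for $0\leq t<T$. In addition, $\lambda_L\leq1/(1+b^2)$.
\end{theorem}

For $T\leq\poly(n)$ the failure probability is at most $1/\poly(n)$. Our proof needs
less than~\eqref{eq:szz}. For $L\geq3$ it works as soon as
$m^{1-\gamma}\geq\wt O(n^4\lambda_1^{-2}+L^2)$, with no hypothesis on
$\lambda_2,\dots,\lambda_L$ (Theorem~\ref{thm:formal}).

The main text sets the accuracy of the sketch from our own eigenvalue bound, and it
takes $m$ to be at least the constant $e^{1/(2\gamma)}$, so that $b\geq1$.
Appendix~\ref{sec:orig} adds a few lines that cover smaller $m$ and the particular
accuracy chosen in~\cite{szz24}.

We also recover the running time. The implementation that we use for this is taken
from~\cite[Section~4]{szz24}.

\begin{theorem}[Runtime]\label{thm:time}
Assume~\eqref{eq:szz}. After an initialization in $O(m^2nL)$ time, each iteration of
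Algorithm~\ref{alg} takes $\wt O(mn^2)\leq\wt O(m^{3/2})$ time. This is within both
bounds $nm^{2-a_0+o(1)}$ and $m^{(9-5a_0)/4+o(1)}$ of~\cite[Theorem~1.2]{szz24}, where
$a_0=\min\{\alpha,1/2\}$ and $\alpha$ is the dual exponent of matrix multiplication.
\end{theorem}

\subsection{Related Work}

\paragraph*{Gauss-Newton Methods for Wide Networks.}
Two-layer networks are treated in~\cite{cgh+19,zmg19,bpsw21}, and~\cite{syz21} uses a
shifted activation to obtain sparsity. Zhang, Martens and Grosse~\cite{zmg19} reduce
convergence to two properties of the Jacobian: it has full row rank at the start, and
it is stable in a Euclidean ball. Section~\ref{sec:conv} follows their plan, allowing
a relative residual as in inexact Newton methods~\cite{des82}. It counts activation
changes as in~\cite{als19,os20}.

\paragraph*{Smallest Eigenvalues of Neural Kernels.}
The closest precedent for Lemma~\ref{lem:jump} is the work of Agarwal, Awasthi and
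Kale~\cite{aak21}. They use dual activations~\cite{dfs16} to show that the smallest
eigenvalue of the \emph{limiting} kernel improves with the depth, and our
inequality~\eqref{eq:split} is a probabilistic form of the one-layer step behind their
result. They then pass to finite width by comparing with the limit. We apply the step
to the random matrices of the finite network, and use the jump to pay for the sampling
error. That non-smooth activations give large eigenvalues was shown by Panigrahi,
Shetty and Goyal~\cite{psg20}. See~\cite{nmm21,brs26} for other finite-width eigenvalue
bounds at fixed depth.

\paragraph*{Sketching.}
The sketched algorithm uses the tensor subspace embeddings of~\cite{akk+20,swyz21} as
a black box, as does~\cite{szz24}. The exact algorithm does not need them.

\paragraph*{Roadmap.}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:overview} gives the
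algorithm and the plan of the proof. Section~\ref{sec:tools} collects the probability
estimates. Section~\ref{sec:spectral} bounds the smallest eigenvalue, and
Section~\ref{sec:conv} proves the two theorems. Section~\ref{sec:discuss} lists open
questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral norm, the Frobenius
norm and the largest absolute entry. Thus $\|A\|\leq n\|A\|_{\max}$ for
$A\in\R^{n\times n}$. A \emph{correlation matrix} is a positive semidefinite matrix
with unit diagonal. The entrywise product is $\odot$, and the Schur product theorem
says that $A\odot B\succeq0$ when $A,B\succeq0$. Scalar functions act entrywise on
vectors and matrices. We identify $\R^{m\times m}$ with $\R^{m^2}$. Throughout,
$g\sim\N(0,1)$ has density $p$, and $\wt O$ hides polylogarithmic factors.

\subsection{Problem Setup}

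\paragraph*{Architecture.}
Let $n,L\geq2$. The inputs $x_1,\dots,x_n\in\R^d$ are unit vectors, $d\leq m$, and
$|y_i|=O(1)$. Put
\begin{gather*}
\chi(x):=\mathbf 1[x>b],\qquad \varphi(x):=x\,\chi(x),\qquad G:=\E[\varphi(g)^2],\qquad M:=mG,\\
q:=e^{-b^2/2},\qquad k:=mq=m^{1-\gamma}.
\end{gather*}
Starting from $h_{i,0}:=x_i$, and writing $v_{i,\ell}:=h_{i,\ell}/\|h_{i,\ell}\|_2$
(with $0/0:=0$), the frozen layers compute
\[
h_{i,\ell}:=M^{-1/2}\,\|h_{i,\ell-1}\|_2\;\varphi(W_\ell v_{i,\ell-1}),\qquad 1\leq\ell\leq L-1.
\]
Let $h_i:=h_{i,L-1}$ and $v_i:=v_{i,L-1}$, and let $H,V\in\R^{m\times n}$ have these
vectors as columns. Only the last weight matrix $W=W_L$, with rows $w_1,\dots,w_m$, is
trained. The predictions are
\[
f(W)_i:=M^{-1/2}\,\|h_i\|_2\sum_{r=1}^m a_r\max\{\langle w_r,v_i\rangle-b,\,0\}.
\]

\paragraph*{Initialization.}
The entries of $W_1,\dots,W_{L-1}$ and $W(0)$ are independent standard Gaussians, and
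the $a_r$ are independent random signs. This is the network of~\cite{szz24} with every
weight matrix multiplied by $\sqrt{m/2}$; their constant $c_b$ equals $1/(2G)$. The
rescaling does not affect the predictions of the Gauss-Newton iterates.

\paragraph*{Jacobian.}
Let $U:=M^{-1/2}\diag(a)\chi(WV)$ have columns $u_i$. The $i$-th row of the Jacobian
$J(W)\in\R^{n\times m^2}$ is $u_ih_i^\top$, so
\begin{align}\label{eq:gram}
J(W)J(W)^\top=(U^\top U)\odot(H^\top H).
\end{align}
We write $f_t:=f(W(t))$, $J_t:=J(W(t))$ and $Q_t:=J_tJ_t^\top$.

\paragraph*{Kernels.}
For $\sigma\in\{\varphi,\chi\}$ let $\psi_\sigma(\rho):=\E[\sigma(g)\sigma(g')]/G$,
where $g,g'$ are jointly Gaussian, standard, and have correlation $\rho$. For a
correlation matrix $A$ and $z\sim\N(0,A)$, this gives
$\psi_\sigma(A)=\E[\sigma(z)\sigma(z)^\top]/G$. The kernels of~\cite{szz24} are
\[
K_0:=(\langle x_i,x_j\rangle)_{i,j},\qquad
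K_\ell:=\psi_\varphi(K_{\ell-1})\quad(1\leq\ell<L),\qquad
K_L:=\psi_\chi(K_{L-1})\odot K_{L-1},
\]
and $\lambda_\ell:=\lambda_{\min}(K_\ell)$. Since $\psi_\varphi(1)=1$, each $K_\ell$
with $\ell<L$ is a correlation matrix and has $\lambda_\ell\leq1$. Integration by parts
gives $G=\Pr[g>b]+b\,p(b)$, and $p(b)=\E[\varphi(g)]\geq b\Pr[g>b]$. Therefore
\begin{align}\label{eq:lamL}
\lambda_L\leq(K_L)_{1,1}=\psi_\chi(1)=\Pr[g>b]/G\leq1/(1+b^2).
\end{align}
In particular, $0\leq\psi_\chi\leq1$.

\section{Technical Overview}\label{sec:overview}

\subsection{Subquadratic Time}

Algorithm~\ref{alg} performs the update $W(t+1)=W(t)-J_t^\top\wt Q_t^{-1}(f_t-y)$. Its
analysis uses only that the symmetric matrix $\wt Q_t$ satisfies
\begin{align}\label{eq:approx}
(1-\eps_0)Q_t\preceq\wt Q_t\preceq(1+\eps_0)Q_t,\qquad \eps_0:=\tfrac1{30}\sqrt{\mu/n},
\end{align}
where the parameter $\mu\in(0,1]$ is fixed in Section~\ref{sec:together}. The
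\emph{exact} version takes $\wt Q_t=Q_t$, computed from~\eqref{eq:gram}. The
\emph{sketched} version, which is the main algorithm of~\cite{szz24}, takes
$\wt Q_t=J_t\Pi^\top\Pi J_t^\top$ for a fresh sketch $\Pi$ of the following kind.

\begin{fact}[TensorSRHT~\cite{akk+20,swyz21}]\label{fact:sketch}
For $\eps_0,\delta\in(0,1)$ there is a random matrix $\Pi\in\R^{s\times m^2}$, with
$s=\eps_0^{-2}n\poly\log(mn/(\eps_0\delta))$, that can be applied to any $uh^\top$ in
$O(m\log m+s)$ time, given $u$ and $h$. On any fixed subspace of dimension at most $n$,
it preserves all squared norms up to a factor $1\pm\eps_0$ with probability at least
$1-\delta$.
\end{fact}

\begin{algorithm}[ht]
\caption{Gauss-Newton training of the last layer, as in~\cite{szz24}.}\label{alg}
\begin{algorithmic}[1]
\State Sample the weights, and compute $H$, $V$, $H^\top H$ and $H^\top V$
\State $Z\gets W(0)V$ and $\Gamma\gets0\in\R^{m\times n}$
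\For{$t=0\to T-1$} \Comment{$Z=W(t)V$ and $W(t)=W(0)+\Gamma H^\top$}
\State Compute $f_t$ and $U$ from $Z$
\State Form $\wt Q_t$, exactly or by sketching
\State $P\gets U\diag\big(\wt Q_t^{-1}(f_t-y)\big)$ \Comment{Stop if $\wt Q_t$ is singular}
\State $Z\gets Z-P(H^\top V)$ and $\Gamma\gets\Gamma-P$
\EndFor
\State \Return $W(0)+\Gamma H^\top$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\paragraph*{The Hidden Layers.}
The main task is to bound $Q_0$ from below. Suppose that the inputs of a layer have a
correlation matrix that is at least $\theta I$. Then the $n$ pre-activations of a neuron
contain independent noises of variance $\theta$. Each noise moves its pre-activation
across the threshold with probability about $q\sqrt\theta$, and the output then jumps.
After normalization, the expected Gram matrix of the outputs is at least
$\sqrt\theta/(8b)$ times the identity. For small $\theta$ this exceeds $3\theta$, so the
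bound $\theta I$ survives both sampling and renormalization. The kernel $K_1$ starts the
induction. When $L=2$, condition~\eqref{eq:szz} does not mention $\lambda_1$, and we
compare $Q_0$ with $K_2$ directly.

\paragraph*{Training.}
Few neurons start near the threshold, and few rows of $W$ can move far inside a ball. So
the Jacobian is almost constant on the ball, and Newton's method converges there.

\section{Probability Tools}\label{sec:tools}

\subsection{Gaussian Estimates}

\begin{fact}[Tail moments]\label{fact:moments}
For every integer $j\geq0$ we have $\E[g^{2j}\chi(g)]\leq q\,j!\,(b^2+2)^j$. Also
$q/2\leq G\leq q(1+b)/2$, and hence $M\geq k/2$.
\end{fact}
\begin{proof}
The substitution $x^2=b^2+w^2$ gives
\[
\int_b^\infty x^{2j}p(x)\,dx=q\int_0^\infty(b^2+w^2)^{j-1/2}\,w\,p(w)\,dw\leq q\,\E[(b^2+g^2)^j].
\]
Expand the power and use $\E[g^{2i}]\leq2^ij!$ for $i\leq j$. For the bounds on $G$, take
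$j=1$ in the identity and use $w\leq\sqrt{b^2+w^2}\leq b+w$.
\end{proof}

\begin{fact}[Square-root behavior of $\psi_\chi$]\label{fact:sqrt}
\leavevmode
\begin{itemize}
\item[(i)] $|\psi_\chi(\rho)-\psi_\chi(\rho')|\leq\sqrt{|\rho-\rho'|}$ for $\rho,\rho'\in[0,1]$.
\item[(ii)] If $b\geq1$ and $0<\theta\leq1/b^2$, then
$\psi_\chi(1)-\psi_\chi(1-\theta)\geq\sqrt\theta/(8b)$.
\end{itemize}
\end{fact}
\begin{proof}
The function $\psi_\chi$ is continuous on $[-1,1]$. Plackett's identity~\cite{p54} says
that, for $|\rho|<1$, the derivative of $\Pr[g>b,\,g'>b]$ in $\rho$ is the density of
$(g,g')$ at $(b,b)$. That is,
\[
\psi_\chi'(\rho)=\frac{e^{-b^2/(1+\rho)}}{2\pi G\sqrt{1-\rho^2}}
=\frac qG\cdot\frac{e^{-b^2(1-\rho)/(2+2\rho)}}{2\pi\sqrt{1+\rho}}\cdot\frac1{\sqrt{1-\rho}}.
\]
On $[0,1)$ this is at most $1/(\pi\sqrt{1-\rho})$, because $q/G\leq2$. In case (ii) it is
at least $1/(16b\sqrt{1-\rho})$ on $[1-\theta,1)$, because $q/G\geq1/b$ and
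$e^{-1/2}/(2\pi\sqrt2)>1/16$. Integrating proves both parts.
\end{proof}

\subsection{Bounds on Initialization}

\begin{definition}[Width condition]\label{def:width}
Given $\delta\in(0,1)$, let $\Lambda:=\log(mnL/\delta)$ and
$\eps:=12\Lambda^{3/2}/\sqrt k$. The \emph{width condition} for $\mu\in(0,1]$ is
\begin{align}\label{eq:width}
(L+b^2)\,\eps\leq1/10\qquad\text{and}\qquad n\sqrt\eps\leq c_0\,\mu,
\end{align}
where $c_0\leq1/20$ is an absolute constant chosen in Lemma~\ref{lem:stable}.
\end{definition}

All the lemmas below assume~\eqref{eq:width}. It implies $m\geq k\geq\max\{\Lambda,4n\}$.
Note also that $b^2+2\leq2\Lambda$.

Let $C_\ell:=(\langle v_{i,\ell},v_{j,\ell}\rangle)_{i,j}$, so that $C_0=K_0$. Let
$Z_\ell\in\R^{m\times n}$ have the columns $W_\ell v_{i,\ell-1}$ at initialization, and put
\[
S_\ell:=\varphi(Z_\ell)^\top\varphi(Z_\ell)/M\quad(1\leq\ell<L),\qquad
S_L:=\chi(Z_L)^\top\chi(Z_L)/M.
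\]
Let $D_\ell$ be the diagonal part of $S_\ell$. As long as the hidden vectors are nonzero,
the definitions give, for $1\leq\ell<L$,
\begin{align}\label{eq:layers}
\|h_{i,\ell}\|_2^2=(S_\ell)_{i,i}\|h_{i,\ell-1}\|_2^2,\qquad
C_\ell=D_\ell^{-1/2}S_\ell D_\ell^{-1/2},\qquad
Q_0=S_L\odot(H^\top H).
\end{align}

\begin{lemma}[Bounds on initialization]\label{lem:init}
With probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[(a)] $\|S_\ell-\psi_\varphi(C_{\ell-1})\|_{\max}\leq\eps$ for $1\leq\ell<L$, and
$\|S_L-\psi_\chi(C_{L-1})\|_{\max}\leq\eps$.
\item[(b)] $\big|\|h_i\|_2^2-1\big|\leq2L\eps\leq1/5$ for every $i$.
\item[(c)] Each column of $Z_L$ has at most $7\sqrt\eps\,M$ entries in $[b-\sqrt\eps,b+\sqrt\eps]$.
\item[(d)] $\|f_0-y\|_2^2=O(n\Lambda)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use Bernstein's inequality~\cite[Theorem~2.10]{blm13}. If $X_1,\dots,X_m$ are
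independent and $\sum_r\E|X_r|^j\leq j!\,\nu B^{j-2}/2$ for all integers $j\geq2$, then
$\sum_rX_r$ is within $\sqrt{2\nu\Lambda}+B\Lambda$ of its mean, except with probability
$2e^{-\Lambda}$. Take $B=2\Lambda$ and $\nu=2kB^2$. The deviation is then at most
$3B\sqrt{k\Lambda}=\eps k/2\leq\eps M$. So for i.i.d.\ variables,
\begin{align}\label{eq:bern}
\E|X_r|^j\leq q\,j!\,(2\Lambda)^j\ \text{ for all } j\geq2
\quad\Longrightarrow\quad
\Pr\Big[\Big|\sum_{r=1}^m(X_r-\E X_r)\Big|>\eps M\Big]\leq2e^{-\Lambda}.
\end{align}
Reveal the layers in order, and stop at the first failure. Given the earlier layers, the
rows of $Z_\ell$ are i.i.d.\ copies of $z\sim\N(0,C_{\ell-1})$.

\textbf{Parts (a) and (b).} By Cauchy--Schwarz and Fact~\ref{fact:moments},
\eqref{eq:bern} applies to $\varphi(z_i)\varphi(z_{i'})$ and to $\chi(z_i)\chi(z_{i'})$
for all $i,i'$. This gives (a). For $\ell<L$ it gives in particular
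$|(S_\ell)_{i,i}-1|\leq\eps$, so the hidden vectors stay nonzero and $C_\ell$ is again a
correlation matrix. By~\eqref{eq:layers}, $\|h_i\|_2^2$ lies between $(1-\eps)^L$ and
$(1+\eps)^L$, which gives (b).

\textbf{Part (c).} On this interval $p(x)\leq p(b)e^{b\sqrt\eps}\leq e\,p(b)$. So $z_i$
falls in it with probability at most $3\sqrt\eps\,q\leq q$. Applying~\eqref{eq:bern} to the
indicator bounds the count by $3\sqrt\eps\,k+\eps M\leq7\sqrt\eps\,M$.

\textbf{Part (d).} Applying~\eqref{eq:bern} to $\varphi(z_i)^2$ in layer $L$ gives
$\sum_r\varphi((Z_L)_{r,i})^2\leq2M$. Since $0\leq\max\{x-b,0\}\leq\varphi(x)$, the
prediction $(f_0)_i$ is a combination of the signs $a_r$ whose squared coefficients sum to
at most $3$. By Hoeffding's inequality, $(f_0)_i^2\leq6\Lambda$ except with probability
$2e^{-\Lambda}$.

We used at most $n^2L+3n\leq2n^2L$ events. The total failure probability is at most
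$4n^2Le^{-\Lambda}=4n\delta/m\leq\delta$.
\end{proof}

From now on we fix an initialization that satisfies (a)--(d).

\section{Spectral Properties at Initialization}\label{sec:spectral}

\subsection{The Least Eigenvalue at Any Depth}

\begin{lemma}[A jump raises the least eigenvalue]\label{lem:jump}
Let $b\geq1$ and $0<\theta\leq1/b^2$. If $A\succeq\theta I$ is a correlation matrix, then
$\psi_\sigma(A)\succeq\frac{\sqrt\theta}{8b}\,I$ for both $\sigma=\varphi$ and $\sigma=\chi$.
\end{lemma}
\begin{proof}
Take independent $Y\sim\N(0,A-\theta I)$ and $\xi,\xi'\sim\N(0,\theta I)$. Let $z:=Y+\xi$
and $z':=Y+\xi'$. Then $z\sim\N(0,A)$, and its coordinates are independent given $Y$. Hence,
for every $x\in\R^n$,
\[
\E[\langle x,\sigma(z)\rangle^2]
\geq\E\Var[\langle x,\sigma(z)\rangle\mid Y]
=\sum_ix_i^2\,\E\Var[\sigma(z_i)\mid Y]
=\frac12\sum_ix_i^2\,\E[(\sigma(z_i)-\sigma(z_i'))^2].
\]
The variables $z_i$ and $z_i'$ are standard Gaussians with correlation $1-\theta$. Dividing
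by $G$, we get
\begin{align}\label{eq:split}
\lambda_{\min}(\psi_\sigma(A))\geq\frac{\E[(\sigma(z_1)-\sigma(z_1'))^2]}{2G}
=\psi_\sigma(1)-\psi_\sigma(1-\theta).
\end{align}
Since $b\geq1$, we have $|\varphi(z_1)-\varphi(z_1')|\geq|\chi(z_1)-\chi(z_1')|$. So for both
choices of $\sigma$ the right side is at least $\psi_\chi(1)-\psi_\chi(1-\theta)$, and
Fact~\ref{fact:sqrt}(ii) finishes the proof.
\end{proof}

\begin{lemma}[Least eigenvalue of the Gram matrix]\label{lem:deep}
If $b\geq1$ and $\mu=\sqrt{\lambda_1}/(200b^2)$, then $Q_0\succeq\frac\mu2I$.
\end{lemma}
\begin{proof}
Let $\theta:=\lambda_1/(25b)^2$. Then $\theta\leq1/b^2$, $\sqrt\theta/(8b)=\mu$ and
$3\theta\leq\min\{\mu,\lambda_1\}$. By~\eqref{eq:width} we have $n\eps\leq\mu^2\leq\theta$,
so each error matrix in Lemma~\ref{lem:init}(a) has spectral norm at most $\theta$. For
$1\leq\ell<L$ we get
\[
\psi_\varphi(C_{\ell-1})\succeq3\theta I
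\ \Longrightarrow\ S_\ell\succeq2\theta I
\ \Longrightarrow\ C_\ell\succeq\theta I
\ \Longrightarrow\ \psi_\varphi(C_\ell)\succeq\mu I\succeq3\theta I.
\]
The second step uses~\eqref{eq:layers} and $D_\ell\preceq2I$, and the third is
Lemma~\ref{lem:jump}. The chain starts because $\psi_\varphi(C_0)=K_1\succeq3\theta I$.
Hence $C_{L-1}\succeq\theta I$.

Lemma~\ref{lem:jump} with $\sigma=\chi$ now gives
$S_L\succeq(\mu-\theta)I\succeq\frac23\mu I$. By the Schur product theorem and
Lemma~\ref{lem:init}(b),
\[
Q_0=S_L\odot(H^\top H)\succeq\tfrac23\mu\,I\odot(H^\top H)
\succeq\tfrac23\cdot\tfrac45\,\mu I\succeq\tfrac\mu2I.\qedhere
\]
\end{proof}

\subsection{The Case of Two Layers}

For $1\leq\ell<L$ we have
$(S_\ell)_{i,j}=(C_\ell)_{i,j}\sqrt{(S_\ell)_{i,i}(S_\ell)_{j,j}}$, so
$\|C_\ell-S_\ell\|_{\max}\leq\eps$. Therefore
\begin{align}\label{eq:onestep}
\|C_\ell-\psi_\varphi(C_{\ell-1})\|_{\max}\leq2\eps.
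\end{align}

\begin{lemma}[Comparison at the last layer]\label{lem:two}
If $\|C_{L-1}-K_{L-1}\|_{\max}\leq\eta$ and $2L\eps\leq\eta\leq1$, then
$Q_0\succeq(\lambda_L-5n\sqrt\eta)I$. In particular, if $L=2$ and $\mu=\lambda_2$, then
$Q_0\succeq\frac\mu2I$.
\end{lemma}
\begin{proof}
The entries of $C_{L-1}$ and $K_{L-1}$ lie in $[0,1]$, since $\varphi\geq0$.
Lemma~\ref{lem:init}(a) and Fact~\ref{fact:sqrt}(i) give
$\|S_L-\psi_\chi(K_{L-1})\|_{\max}\leq\eps+\sqrt\eta\leq2\sqrt\eta$.
Lemma~\ref{lem:init}(b) gives $\|H^\top H-K_{L-1}\|_{\max}\leq2\eta$ and
$\|H^\top H\|_{\max}\leq6/5$. As $0\leq\psi_\chi\leq1$, we conclude that
\[
\|Q_0-K_L\|_{\max}\leq\tfrac65\cdot2\sqrt\eta+2\eta\leq5\sqrt\eta.
\]
For $L=2$, \eqref{eq:onestep} lets us take $\eta=4\eps$, and $10n\sqrt\eps\leq\mu/2$
by~\eqref{eq:width}.
\end{proof}

\section{Convergence and Runtime Analysis}\label{sec:conv}

Let $\beta_t:=\|f_t-y\|_2/\sqrt\mu$ and $R:=4\beta_0$, and let
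$\mathcal B:=\{W:\|W-W(0)\|_F\leq R\}$.

\subsection{Bounds on Small Perturbation}

\begin{lemma}[Stability of the Jacobian]\label{lem:stable}
If $c_0$ is small enough, then $\|J(W)-J_0\|_F\leq\sqrt\mu/40$ for every $W\in\mathcal B$.
\end{lemma}
\begin{proof}
Let $N_i$ be the number of $r$ with
$\chi(\langle w_r,v_i\rangle)\neq\chi(\langle w_r(0),v_i\rangle)$. For each such $r$, either
$\langle w_r(0),v_i\rangle$ is within $\sqrt\eps$ of $b$, or $\|w_r-w_r(0)\|_2>\sqrt\eps$.
Lemma~\ref{lem:init}(c) counts the rows of the first kind, and there are at most $R^2/\eps$
of the second. We have $R^2=O(n\Lambda/\mu)$ by Lemma~\ref{lem:init}(d), and
$M\geq k/2\geq\Lambda/\eps^2$. Hence
\[
\frac{N_i}M\leq7\sqrt\eps+\frac{R^2}{\eps M}
\leq7\sqrt\eps+O\Big(\frac{n\eps}\mu\Big)=O(\sqrt\eps),
\]
where the last step uses $n\sqrt\eps\leq\mu$. It follows that
$\|J(W)-J_0\|_F^2=\sum_i\|h_i\|_2^2N_i/M=O(n\sqrt\eps)=O(c_0\mu)$. The hidden constants do
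not depend on $c_0$.
\end{proof}

\subsection{Putting It All Together}\label{sec:together}

\begin{lemma}[Contraction]\label{lem:newton}
Suppose that $Q_0\succeq\frac\mu2I$ and that~\eqref{eq:approx} holds for $0\leq t<T$.
Then~\eqref{eq:rate} holds for $0\leq t<T$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:init} gives $\tr Q_0\leq\frac65(1+\eps)n\leq2n$. So by
Lemma~\ref{lem:stable}, the $n$ singular values of $J(W)$ lie in $[\sqrt\mu/2,\,2\sqrt n]$
for every $W\in\mathcal B$. We prove by induction that
\begin{align}\label{eq:potential}
\|W(t)-W(0)\|_F+4\beta_t\leq R,
\end{align}
and obtain~\eqref{eq:rate} along the way. For $t=0$ there is equality.
Assume~\eqref{eq:potential} at time $t$, so that $W(t)\in\mathcal B$, and let
$\Delta:=-J_t^\top\wt Q_t^{-1}(f_t-y)$ be the step. As in~\cite{szz24}, write
\[
f_t-y+J_t\Delta=Q_t^{1/2}\big(I-Q_t^{1/2}\wt Q_t^{-1}Q_t^{1/2}\big)Q_t^{-1/2}(f_t-y).
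\]
By~\eqref{eq:approx} and the bounds on the singular values,
\begin{align}\label{eq:residual}
\|f_t-y+J_t\Delta\|_2\leq4\sqrt{n/\mu}\cdot\frac{\eps_0}{1-\eps_0}\,\|f_t-y\|_2
\leq\tfrac16\|f_t-y\|_2.
\end{align}
The step lies in the row space of $J_t$, so
$\|\Delta\|_F\leq2\|J_t\Delta\|_2/\sqrt\mu\leq\frac73\beta_t$. By~\eqref{eq:potential}, the
segment from $W(t)$ to $W(t+1)$ lies in $\mathcal B$. The function $f$ is continuous and
piecewise linear on this segment, so
\[
f_{t+1}-y=(f_t-y+J_t\Delta)+\int_0^1\big(J(W(t)+\tau\Delta)-J_t\big)\Delta\,d\tau.
\]
By Lemma~\ref{lem:stable}, the integrand has norm at most
$\frac{\sqrt\mu}{20}\cdot\frac73\beta_t=\frac7{60}\|f_t-y\|_2$. Together
with~\eqref{eq:residual} and $\frac16+\frac7{60}<\frac13$, this proves~\eqref{eq:rate}.
Finally, $\|\Delta\|_F+4\beta_{t+1}\leq(\frac73+\frac43)\beta_t\leq4\beta_t$,
so~\eqref{eq:potential} holds at time $t+1$.
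\end{proof}

\begin{theorem}[Convergence at a smaller width]\label{thm:formal}
Let $b\geq1$ and $\delta\in(0,1)$. Put $\bar\lambda:=\sqrt{\lambda_1}$ and
$\mu:=\bar\lambda/(200b^2)$ if $L\geq3$, and $\bar\lambda:=\mu:=\lambda_2$ if $L=2$. Suppose
that $\bar\lambda>0$ and
\[
m^{1-\gamma}\geq C\,\big(n^4\bar\lambda^{-4}+L^2\big)\log^7(mnL/\delta)
\]
for a large enough absolute constant $C$. Then the exact version of Algorithm~\ref{alg}
satisfies~\eqref{eq:rate} for all $t\geq0$ with probability at least $1-\delta$. The sketched
version satisfies~\eqref{eq:rate} for $0\leq t<T$ with probability at least $1-(T+1)\delta$.
\end{theorem}
\begin{proof}
The two parts of~\eqref{eq:width} ask that $k$ be at least a constant times
$(L+b^2)^2\Lambda^3$ and a constant times $n^4\mu^{-4}\Lambda^3$. Both follow from the
hypothesis, since $b^2\leq2\Lambda$. On the event of Lemma~\ref{lem:init}, we have
$Q_0\succeq\frac\mu2I$ by Lemma~\ref{lem:deep} or Lemma~\ref{lem:two}.
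Condition~\eqref{eq:approx} always holds in the exact version. In the sketched version,
Fact~\ref{fact:sketch} for the row space of $J_t$ shows that it fails at step $t$ with
probability at most $\delta$, given the past. Now apply Lemma~\ref{lem:newton}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Take $\delta=e^{-\log^2n}$, so that $\Lambda\leq2\log^2(mnL)$. We have
$\lambda_L\lambda_*\leq\bar\lambda\leq1$, because $\lambda_*\leq\lambda_1\leq1$ when $L\geq3$.
So~\eqref{eq:szz} with $c=14$ and a large $C$ implies the width assumed in
Theorem~\ref{thm:formal}. This proves~\eqref{eq:rate} for $m\geq e^{1/(2\gamma)}$, and
Appendix~\ref{sec:orig} covers the bounded range of smaller $m$. The bound on $\lambda_L$
is~\eqref{eq:lamL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The initialization takes $O(m^2nL)$ time, and the output is formed once, in $O(m^2n)$ time.
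With schoolbook multiplication, an exact iteration takes $O(mn^2+n^3)=O(mn^2)$ time. The
sketch has $s=\wt O(n^2/\mu)$ rows and adds $\wt O(nm+n^2s)=\wt O(nm)$ time, since
$n^4/\mu\leq m$ by~\eqref{eq:width}. Finally $n^4\leq m^{1-\gamma}$, so
$mn^2\leq nm^{5/4}\leq m^{3/2}$. As $a_0\leq1/2$, we have $2-a_0>5/4$ and $(9-5a_0)/4>3/2$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discuss}

In our proof, the depth costs only the additive term $L^2$, which keeps the norms of the
hidden vectors near $1$, and a logarithm from the union bound. We end with two questions.

\paragraph*{Dependence on the Eigenvalues.}
It is asked in~\cite{szz24} whether the factor $\lambda_*^{-4}$ is necessary. For $L\geq3$,
Theorem~\ref{thm:formal} replaces the whole product $\lambda_L^{-4}\lambda_*^{-4}$ by
$\lambda_1^{-2}$. What is the best exponent of $\lambda_1$?

\paragraph*{Other Activations.}
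Inequality~\eqref{eq:split} holds for every activation that is square integrable under the
Gaussian measure, but the gain from $\theta$ to $\sqrt\theta$ comes from the jump. Which
continuous activations allow a width in which the depth enters only additively?

\appendix

\section{The Original Choice of Parameters}\label{sec:orig}

The sketch in~\cite{szz24} is tuned so that~\eqref{eq:approx} holds with $\mu=\lambda_L$. We
check that Theorem~\ref{thm:conv} also holds with this choice, for every $b>0$.
Theorem~\ref{thm:formal} does not depend on this appendix. The idea here is the convexity
argument of~\cite{szz24}. We apply it to chords rather than derivatives, so the errors need not
be shown to be small first.

Assume~\eqref{eq:szz} and take $\delta=e^{-\log^2n}$. Then~\eqref{eq:width} holds with
$\mu=\lambda_L$, and $\eta:=2L\eps/\lambda_*$ is at most $\lambda_L^2/(100n^2)$. We claim that,
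on the event of Lemma~\ref{lem:init},
\[
\|C_{L-1}-K_{L-1}\|_{\max}\leq\eta.
\]
Given the claim, Lemma~\ref{lem:two} yields $Q_0\succeq\frac{\lambda_L}2I$, and
Lemma~\ref{lem:newton} yields~\eqref{eq:rate} with the same probability as before. None of
Lemmas~\ref{lem:init}, \ref{lem:two}, \ref{lem:stable} and~\ref{lem:newton} assumes $b\geq1$.

To prove the claim, recall that $\psi_\varphi(\rho)=G^{-1}\sum_{j\geq0}\widehat\varphi_j^{\,2}\rho^j$,
where the $\widehat\varphi_j$ are the coefficients of $\varphi$ in the orthonormal Hermite
basis~\cite{dfs16}. So $\psi_\varphi$ is convex and nondecreasing on $[0,1]$. Among its chords with
one end at $\rho$, the steepest is the one that ends at $1$. That is,
\[
|\psi_\varphi(\rho')-\psi_\varphi(\rho)|\leq\frac{1-\psi_\varphi(\rho)}{1-\rho}\,|\rho'-\rho|
\qquad\text{for }\rho\in[0,1)\text{ and }\rho'\in[0,1].
\]
The diagonals of $C_\ell$ and $K_\ell$ agree, so fix $i\neq j$. Let
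$d_\ell:=1-(K_\ell)_{i,j}$ and $E_\ell:=|(C_\ell-K_\ell)_{i,j}|$. For $1\leq\ell<L$ the entries
of both matrices lie in $[0,1]$. Testing $K_\ell$ on the difference of the $i$-th and $j$-th
coordinate vectors gives $d_\ell\geq\lambda_*$ for $1\leq\ell\leq L-2$.
By~\eqref{eq:onestep} and the chord bound, $E_1\leq2\eps$ and
$E_\ell\leq2\eps+E_{\ell-1}d_\ell/d_{\ell-1}$ for $2\leq\ell<L$. Therefore
\[
E_{L-1}\leq2\eps\Big(1+\sum_{\ell=1}^{L-2}\frac{d_{L-1}}{d_\ell}\Big)
\leq\frac{2L\eps}{\lambda_*}=\eta,
\]
which proves the claim.

\end{document}
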